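# Fed-RC: A Square-Root Law for Robust Federated Aggregation with Inexact Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated server must combine $n$ updates of which $m$ may be malicious. Fed-FA compares the updates in the norm given by the Hessian of the loss, because this norm measures the divergence of the clients' data. The server cannot see that Hessian, so it substitutes a rough estimate. We determine what the substitution costs. Suppose the estimate is correct up to a factor $\Lambda$, and let $s=(m/n)\sqrt\Lambda$. Known guarantees give a robustness coefficient of order $\Lambda m/n$. We prove that in high dimension, as $\Lambda$ and $n/m$ grow, the optimal coefficient is asymptotically $s/(2-s)$ for $s\le1$ and $s^2$ for $s\ge1$. It is attained by Federated Ridge-Capped aggregation (**Fed-RC**), which solves one semidefinite program. We also find the optimum up to absolute constants for all $n>2m$, all $\Lambda$ and all dimensions. No rule adapts to $\Lambda$: every rule that is order-optimal with an exact Hessian pays the full factor $\Lambda$. Finally, every rule is matched up to a constant, for all $\Lambda$ at once, by one that discards a fixed number of clients. The best number is of order $\min\{m\sqrt\Lambda,\,n/2\}$.

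## 1 Introduction

Robust aggregation protects federated learning from clients that submit poisoned updates. Most rules, and most of their guarantees, use Euclidean distances [2, 4]. Zhang et al. [14] argue for the *f-divergence indicator* $\delta^{T}H\delta$ instead, where $\delta$ is a client's deviation and $H$ is the Hessian. Their Fed-FA algorithm discards the half of the clients with the largest indicators.

However, $H$ depends on private data. Fed-FA estimates it from a few randomly labeled texts, and its authors observe that rough Hessian scales seem to suffice. Their resilience theorem assumes accurate estimates. This leaves a question: *if the server knows the Hessian only up to a factor $\Lambda$, how robust can it be in the true Hessian norm?* Comparing the two norms shows that it loses at most a factor $\Lambda$. We know of no better dimension-free bound in the literature.

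**Present work.** We show that the true loss is of order $\sqrt\Lambda$ until $\Lambda$ reaches $(n/m)^2$, and grows linearly afterwards. The square root balances two errors. Discarding $b$ clients costs about $b/n$, because clean updates are lost. A surviving attacker can then point along a direction whose curvature was underestimated, which costs about $\Lambda m^2/(nb)$.

Theorem 1 shows that no rule escapes this balance. Theorems 2 and 3 show that Fed-RC attains it with the optimal leading constant. Theorem 4 shows that the known order-optimal aggregators do lose the whole factor $\Lambda$, so a better analysis of them cannot give our result. Theorems 5 and 6 treat discarding rules and the remaining parameter ranges.

## 2 Background and related work

We first review aggregation in a known norm, and then estimation in an unknown one.

### 2.1 Robust federated aggregation

**Robustness coefficients.** Allouah et al. [2] introduce the Euclidean robustness coefficient and prove the lower bound $m/(n-2m)$. They attain its order by nearest neighbor mixing followed by Krum [4] and, for $n\ge3m$, by the coordinate-wise trimmed mean [13]. Bareilles et al. [3] study the coefficients of Krum and MultiKrum. This is the case $\Lambda=1$ of our problem.

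**Discarding aggregations.** Chen, Zhang and Huang [5] show that guarding against more attackers than are present worsens the Euclidean coefficient. In contrast, Fed-FA discards about half of the clients even against one attacker. Our results say when each choice is right. The resilience proof of [14] already contains a factor of the shape $s^2$, for identically distributed clean clients and an exactly known center.

### 2.2 Estimation in an unknown norm

**Direction-dependent accuracy.** Chen and Cherapanamjeri [6] study robust mean estimation in the Mahalanobis norm, which corresponds to $\Lambda=\infty$. In dimension $d$ they obtain a squared error of order $dm/n$ and a breakdown point of order $1/d$. We borrow their use of Helly's theorem, and our simplex examples are relatives of theirs. Lugosi and Mendelson [11] bound the error in each direction by the variance in that direction plus a tail sum of eigenvalues, for independent samples under a moment equivalence. Theorem 2 has this shape, in a deterministic adversarial setting.

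**Leverage reweighting.** Downweighting distant points goes back to Huber [10] and Maronna [12]. Cohen et al. [7] show that all leverage scores of a matrix can be capped by reweighting few rows. Fed-RC applies their idea to ridge leverage scores [1], whose sum is bounded by a head–tail argument as in [8]. We use these existing tools to obtain the dependence on $\Lambda$ and its sharp constant.

## 3 Methodology

This section sets up the problem, gives the lower bound, and presents a rule that attains it. All proofs are in Appendix A.

### 3.1 Aggregation with an inexact Hessian

The server receives $u_1,\dots,u_n\in\mathbb R^d$. An unknown set $S$ of $h=n-m$ clients is clean, where $1\le m<n/2$. Write $\|x\|_H^2=x^THx$ and
$$\mu_S=\frac1h\sum_{i\in S}u_i,\qquad \Sigma_S=\frac1h\sum_{i\in S}(u_i-\mu_S)(u_i-\mu_S)^T .$$

The server holds an estimate $\hat H\succ0$ with $c\hat H\preceq H\preceq c\Lambda\hat H$ for some $c>0$. We change coordinates by $\hat H^{1/2}$. The scale $c$ cancels in what follows, so we may assume $I\preceq H\preceq\Lambda I$. Euclidean distances are now the server's estimated distances.

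**Robustness coefficient.** For a rule $\mathcal A:(\mathbb R^d)^n\to\mathbb R^d$, let $\kappa(\mathcal A,\Lambda)$ be the least $\kappa$ such that
$$\|\mathcal A(u)-\mu_S\|_H^2\ \le\ \frac{\kappa}{h}\sum_{i\in S}\|u_i-\mu_S\|_H^2=\kappa\operatorname{tr}(H\Sigma_S)\tag{1}$$
for all updates, all $|S|=h$ and all $I\preceq H\preceq\Lambda I$. It is $\infty$ if no such $\kappa$ exists. Let $\kappa^*(\Lambda)=\inf_{\mathcal A}\kappa(\mathcal A,\Lambda)$.

The right side of (1) is $\kappa$ times the average f-divergence indicator of the clean clients. For a concrete model, give client $i$ the distribution $N(u_i,H^{-1})$ and use the log loss. Then (1) says exactly that the excess clean loss is at most $\kappa$ times the average Kullback–Leibler divergence from the clean clients to their best common model.

**The diagonal setting.** The framework of [14] has diagonal Hessians and *weighting rules* $\mathcal A(u)=\sum_iw_iu_i$. The scalar weights depend on the updates and sum to one. Let $\kappa^*_{\rm diag}(\Lambda)$ be the optimal coefficient under these two restrictions.

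**The baseline bound.** Let $1\le\Lambda_0\le\Lambda$. Truncating the eigenvalues of $H$ at $\Lambda_0$ gives $H_0$ with $H_0\preceq H\preceq(\Lambda/\Lambda_0)H_0$. Hence
$$\kappa(\mathcal A,\Lambda_0)\le\kappa(\mathcal A,\Lambda)\le\frac{\Lambda}{\Lambda_0}\,\kappa(\mathcal A,\Lambda_0).\tag{2}$$
With $\Lambda_0=1$, the rules of [2] give $O(\Lambda m/(n-2m))$.

### 3.2 The unavoidable cost of an inexact Hessian

**Preparation for Theorem 1.** Throughout the paper,
$$s=\frac mn\sqrt\Lambda,\qquad W=\frac{\Lambda m^2}{n(n-2m)} .$$
For an integer $1\le r\le h/m$, define $L_r>0$ by
$$\frac1{L_r}=\frac hm\cdot\frac{r^2+\Lambda-1}{r\Lambda}-1=\frac{h-rm}{rm}+\frac{(r^2-1)h}{r\Lambda m}.\tag{3}$$

**Theorem 1** (Robustness Lower Bound)**.**

*(a) For every integer $1\le r\le\min\{d,h/m\}$, we have $\kappa^*(\Lambda)\ge L_r$.*

*(b) If $r=\lceil h/m\rceil\le d$, then $\kappa^*(\Lambda)\ge\max\{s^2,\,W/6\}$.*

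*(c) In either part, if $d\ge r+1$, then $\kappa^*_{\rm diag}(\Lambda)$ is at least $r/(r+1)$ times the stated bound.*

The case $r=1$ is the bound $m/(n-2m)$ of [2]. Theorem 1 covers rules that refine $\hat H$ using the updates, as the Hessian reassignment of Fed-FA does. By Jensen's inequality, it also covers the expected error of randomized rules.

### 3.3 Proposed Fed-RC algorithm

The server does not know which directions matter, so Fed-RC limits each client's share of the weighted spread in *every* direction. A ridge $\tau$ exempts small deviations. The rule makes $\tau$ as small as a downweighting budget allows.

Let $\tilde u_i=(1,u_i)\in\mathbb R^{d+1}$ and $J=\operatorname{diag}(0,1,\dots,1)$. The parameters are a share $\ell$ and a budget $p$ with
$$\frac mn<\ell<1,\qquad 1+\frac2\ell<p<\frac n{2m}.\tag{4}$$

**Algorithm 1** Fed-RC on the server

1. Minimize $\tau\ge0$ over $t\in[0,1]^n$ subject to
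$$\sum_{i=1}^n(1-t_i)^2\le pm,\tag{5}$$
$$t_i^2\,\tilde u_i\tilde u_i^T\ \preceq\ \frac\ell m\sum_{j=1}^nt_j^2\,\tilde u_j\tilde u_j^T+\tau^2J\qquad(1\le i\le n).\tag{6}$$
2. Return $\sum_it_iu_i\big/\sum_it_i$ for any minimizer $t$.

Step 1 is a semidefinite program in $a_i=t_i^2$ and $\tau^2$. Indeed, (6) is a linear matrix inequality, and (5) reads $\sum_i(1+a_i-2\sqrt{a_i})\le pm$. One can work in the span of the updates, so the matrices have order at most $n+1$.

**Theorem 2** (Directional Error of Fed-RC)**.** *Under (4), Algorithm 1 is well defined. Let $\beta=pm/n$. For any $|S|=h$, let $\Delta$ be the output minus $\mu_S$, and let $T=\operatorname{tr}\Sigma_S-\lambda_{\max}(\Sigma_S)$. Then*
$$\Delta\Delta^T\ \preceq\ \frac{2\beta}{(1-2\beta)(1-\ell)}\left(\Sigma_S+\frac{T}{16p\,(p-1-2/\ell)}\,I\right).$$

It matters that $T$ omits the top eigenvalue. When we pass to the $H$-norm, the first term is charged to the top eigenvalue of $H\Sigma_S$ and the second to all the others. No variance is counted twice, and this is what makes the constant sharp.

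### 3.4 Verification of the optimality of Fed-RC

Define
$$\Phi(s)=\begin{cases}\dfrac{s}{2-s},&s\le1,\\[2mm] s^2,&s\ge1,\end{cases}\qquad R=\min\Big\{\sqrt\Lambda,\ \frac nm\Big\}.$$

**Theorem 3** (Square-Root Law)**.** *If $d\ge R>36$, then*
$$\Big(1-\frac2R\Big)\Phi(s)\ \le\ \kappa^*(\Lambda)\ \le\ \frac{\Phi(s)}{1-6/\sqrt R}.$$
*The same bounds hold for $\kappa^*_{\rm diag}(\Lambda)$. Fed-RC with $p=R/4$ and $\ell=2/\sqrt R$ satisfies the upper bound.*

Thus $\kappa^*\sim\Phi(s)$ whenever $\Lambda$ and $n/m$ both tend to infinity, at any relative speed. In the range $1\ll\Lambda\ll(n/m)^2$, the inexact Hessian multiplies the rate $m/n$ by $\tfrac12\sqrt\Lambda$. The aggregation error reaches the level of the clean clients' own divergence at $\Lambda\sim(n/m)^2$. The baseline bound reaches it at $\Lambda$ of order $n/m$.

## 4 Comparison with baselines

A server may not know how wrong its Hessian is, and would like one rule that is good for every $\Lambda$. There is no such rule.

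**Theorem 4** (No Adaptation)**.** *If $d\ge n/m+1$, then every rule $\mathcal A$ satisfies, for every $\Lambda\ge1$,*
$$\kappa(\mathcal A,1)\cdot\kappa(\mathcal A,\Lambda)\ \ge\ \frac{\Lambda}{92}\Big(\frac mn\Big)^2 .$$

Together with (2), this shows that any rule with $\kappa(\mathcal A,1)=O(m/n)$ has $\kappa(\mathcal A,\Lambda)=\Theta(\Lambda m/n)$. Such a rule is worse than optimal by a factor of order $R$. Table 1 collects the consequences, including those of the next section.

Table 1: Coefficients for $n\ge3m$ and $d\ge n/m+1$. Baselines are tuned to the true $m$. The $o(1)$ terms refer to $R\to\infty$.

| Rule | Coefficient |
|---|---|
| Trimmed mean; mixing followed by Krum | $\Theta(\Lambda m/n)$ |
| Discard $m$ clients | $\Theta(\Lambda m/n)$ |
| Discard half of the clients | $\Theta(1+s^2)$ |
| Discard about $\min\{m\sqrt\Lambda,n/2\}$ clients | $\Theta(s+s^2)$ |
| **Fed-RC** | $(1+o(1))\,\Phi(s)$ |
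| Lower bound for all rules | $(1-o(1))\,\Phi(s)$ |

## 5 Analysis

We first examine how much plain discarding can achieve. We then remove the restrictions on the parameters.

### 5.1 The number of discarded clients

**A robust center is needed.** Fed-FA ranks clients by their distance to the average of all updates. For $m\ge2$ this gives $\kappa=\infty$. To see it, place $n-2$ updates at $0$ and two at $v$ and $(n-1)v$, where $v\ne0$. The average is $v$, so the update $v$ is kept, although the clean updates may all be zero. This does not contradict [14], whose proof assumes an accurate center.

We therefore use a Krum center $c$: the update with the smallest sum of squared distances to its $h$ nearest updates, itself included. For an integer $m\le b<n/2$, the rule $\mathcal D_b$ discards the $b$ updates farthest from $c$ and averages the rest. It runs in time $O(n^2d)$.

**Theorem 5** (Completeness of Discarding)**.**

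*(a) For all parameters,*
$$\kappa(\mathcal D_b,\Lambda)\le12\Big(\frac bn+\frac{\Lambda m^2}{nb}+24W\Big).$$

*(b) If $n\ge3m$ and $d\ge n/m+1$, then $\kappa(\mathcal D_b,\Lambda)=\Theta\big(b/n+\Lambda m^2/(nb)\big)$, with absolute constants.*

*(c) If $d\ge n/m+1$, then for every rule $\mathcal A$ there is a single $b$ such that $\kappa(\mathcal D_b,\Lambda)\le3000\,\kappa(\mathcal A,\Lambda)$ for all $\Lambda\ge1$.*

Up to constants, the number of discarded clients is therefore the only design choice. Discarding half is order-optimal exactly when $\Lambda$ is at least of order $(n/m)^2$.

### 5.2 Results on other settings

**Any dimension and any minority of attackers.** Let $\kappa_\infty=dm/(n-(d+1)m)$ if $n>(d+1)m$, and let $\kappa_\infty=\infty$ otherwise.

**Theorem 6** (All Parameters)**.** *For all $n>2m$, $d\ge1$ and $\Lambda\ge1$,*
$$\frac1{12}\min\{s+W,\ \kappa_\infty\}\ \le\ \kappa^*(\Lambda)\ \le\ \min\{336(s+W),\ \kappa_\infty\}.$$
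*Moreover, $\kappa^*(\Lambda)\to\kappa_\infty$ as $\Lambda\to\infty$.*

**Coordinate-wise rules.** The trimmed mean satisfies its guarantee in each coordinate. If $H$ is exactly diagonal, it therefore pays nothing for $\Lambda$. In the diagonal setting, $\Phi$ is thus the cost of giving each client a single weight. Once off-diagonal errors are allowed, every rule pays it.

## 6 Broader impact and limitations

**Broader impact.** The results indicate how accurately a server needs to estimate curvature, and how much it should discard. A larger budget also suppresses more clean clients with unusual data. The term $b/n$ records this cost.

**Limitations.** The work is theoretical and contains no experiments. It concerns one round with worst-case clean updates, so it does not bound backdoor success rates. Further communication or distributional assumptions may lower the cost. The leading constant is identified only as $R\to\infty$, and the constants in Theorems 4–6 are not optimized. We treat the semidefinite program as solved exactly.

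## 7 Conclusion

When the server knows the Hessian up to a factor $\Lambda$, the best robustness coefficient in high dimension is asymptotically $\Phi((m/n)\sqrt\Lambda)$. Rough Hessian scales therefore do suffice, up to errors of order $(n/m)^2$, provided that the server downweights many more clients than there are attackers.

## A Theoretical details

We write $\rho=m/h$, and $e_j$ for standard basis vectors. Once $S$ is fixed, $B$ is its complement, $\mu=\mu_S$ and $\Sigma=\Sigma_S$.

### A.1 Proofs of Theorem 1

Let $k=r+1$. Take unit vectors $z_1,\dots,z_k$ in an $r$-dimensional subspace with $\sum_jz_j=0$ and $z_i^Tz_j=-1/r$ for $i\ne j$. For any output $x$, some $j$ satisfies $z_j^Tx\ge0$. For this $j$ we use
$$H=I+(\Lambda-1)z_jz_j^T\ \succeq\ \Lambda z_jz_j^T .$$

**Part (a).** Place $m$ updates at each $z_i$ and the remaining $n-km\ge0$ at the origin. Let $S$ omit the group at $z_j$. Then $\mu=-\rho z_j$, so $\|x-\mu\|_H^2\ge\Lambda\rho^2$. Also
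$$\operatorname{tr}(H\Sigma)=\rho r\Big(1+\frac{\Lambda-1}{r^2}\Big)-\Lambda\rho^2=\frac{\Lambda\rho^2}{L_r}.$$
Hence $\kappa\ge L_r$.

**Part (b).** Here $2\le r<n/m$. Place $m$ updates at each of $z_1,\dots,z_r$, and the remaining $n-rm\le m$ at $z_k$. Choose $S$ to avoid the group at $z_j$ and to contain a whole group of size $m$, say at $z_a$. This is possible because $r\ge2$ and $h>m$.

Every clean update has $z_j^Tu_i=-1/r$. Hence
$$\|x-\mu\|_H^2\ge\Lambda/r^2\ge s^2,\qquad \operatorname{tr}(H\Sigma)=\operatorname{tr}\Sigma .$$
The variance is at most the mean squared distance to any fixed point. The origin gives $\operatorname{tr}\Sigma\le1$. Since $\|z_i-z_a\|^2\le2+2/r\le3$, the point $z_a$ gives
$$\operatorname{tr}\Sigma\le3(h-m)/h\le6(n-2m)/n .$$
These yield the bounds $s^2$ and $W/6$.

**Part (c).** Realize the simplex in $\mathbb R^k$ as $z_j=(e_j-\mathbf 1/k)/\gamma$, where $\gamma^2=r/(r+1)$. A weighting rule outputs a point in the span of the $z_i$. On this span, $e_j^Ty=\gamma z_j^Ty$. So the diagonal matrix $I+(\Lambda-1)e_je_j^T$ defines the same quadratic form there as the matrix $H$ above, with $\Lambda$ replaced by
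$$\Lambda'=1+(\Lambda-1)\gamma^2\in[\gamma^2\Lambda,\Lambda].$$
Thus (a) and (b) hold with $\Lambda'$. The bound in (b) is linear in $\Lambda$, and $L_r/\Lambda$ is non-increasing in $\Lambda$ by (3). Each bound therefore loses at most the factor $\gamma^2$. ∎

### A.2 Proofs of Theorem 2

Constraint (6) says that every affine function $y(u)=c+v^Tu$ satisfies
$$t_i^2y(u_i)^2\le\frac\ell m\sum_jt_j^2y(u_j)^2+\tau^2\|v\|^2 .\tag{7}$$
This condition is invariant under translation of the updates. We fix $S$ and assume $\mu=0$. We first show that a small ridge is feasible.

**Lemma A.1.** *For every $\tau>0$, some $t\in[0,1]^n$ satisfies (6) and*
$$\sum_{i=1}^n(1-t_i)^2\le m+\frac{2m}\ell+\frac{hT}{16\tau^2}.$$

*Proof.* The set of $t\in[0,1]^n$ satisfying (6) is compact. It contains $\delta\mathbf 1$ for small $\delta>0$. Indeed, $y(u_i)^2-\frac\ell m\sum_jy(u_j)^2$ is a quadratic in $c$ with leading coefficient $1-\ell n/m<0$. Its maximum over $c$ is a quadratic form in $v$, and so is at most a constant times $\|v\|^2$.

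Choose $t$ in this set maximizing $\sum_it_i$, and let $M$ be the right side of (6). Since $t\ne0$ and $\tau>0$, we have $M\succ0$. The $i$-th constraint then reads $t_i^2\tilde u_i^TM^{-1}\tilde u_i\le1$. Increasing $t_i$ only relaxes the other constraints. Maximality therefore gives
$$t_i^2\,\tilde u_i^TM^{-1}\tilde u_i=1\quad\text{whenever }t_i<1.\tag{8}$$

Let $q$ be a top eigenvector of $\Sigma$, and let $\xi_i$ be the distance from $u_i$ to the line $\mathbb Rq$. Then $\sum_{i\in S}\xi_i^2=hT$. The subspace $Y=\{(0,v):v\perp q\}$ has codimension two. Choose a basis $w_1,\dots,w_{d+1}$, orthonormal for the inner product defined by $M$, such that $w_3,\dots,w_{d+1}$ span $Y$. Then $M^{-1}=\sum_jw_jw_j^T$.

For $j=1,2$, the definition of $M$ gives $\sum_it_i^2(w_j^T\tilde u_i)^2\le m/\ell$. For $w=(0,v)\in Y$,
$$(w^T\tilde u_i)^2\le\xi_i^2\|v\|^2\le\frac{\xi_i^2}{\tau^2}\,w^TMw .$$
Maximizing over $w\in Y$ with $w^TMw\le1$ gives $\sum_{j\ge3}(w_j^T\tilde u_i)^2\le\xi_i^2/\tau^2$.

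Put $\psi_i=\min\{1,t_i\xi_i/\tau\}$ and $G=\{i\in S:t_i<1,\ \psi_i<1\}$. Summing (8) over $G$ gives
$$|G|\le\frac{2m}\ell+\sum_{i\in G}\psi_i^2 .\tag{9}$$
Since $t_i(1-t_i)\le1/4$, we have $\psi_i(1-t_i)\le\xi_i/(4\tau)$. Thus, for $i\in S$,
$$(1-t_i)^2=\psi_i^2(1-t_i)^2+(1-\psi_i^2)(1-t_i)^2\le\frac{\xi_i^2}{16\tau^2}+(1-\psi_i^2)\,\mathbb I(i\in G).$$
Sum over $S$ and use (9). The clients in $B$ add at most $m$. ∎

*Proof of Theorem 2.* By Lemma A.1, every $\tau>0$ with $hT/(16\tau^2)\le m(p-1-2/\ell)$ is feasible. By compactness, the program attains its minimum, and the minimizer satisfies
$$\frac mn\,\tau^2\le\frac{T}{16(p-1-2/\ell)}.\tag{10}$$
This includes the case $T=0$.

Let $\bar t=\frac1n\sum_it_i$. By (5),
$$\frac1n\sum_i(t_i-\bar t)^2\le\beta-(1-\bar t)^2 .$$
In particular $\bar t\ge1-\sqrt\beta>0$, so the output is defined.

Fix a unit vector $v$. Let $y_i=v^Tu_i$ and $\sigma^2=v^T\Sigma v$. Since $\sum_{i\in S}y_i=0$,
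$$\bar t\,v^T\Delta=\frac1n\sum_{i\in S}(t_i-\bar t)y_i+\frac1n\sum_{i\in B}t_iy_i .\tag{11}$$
By Cauchy–Schwarz, the first term has absolute value at most $\sqrt{\beta-(1-\bar t)^2}\,\sigma$. For the second, summing (7) over $B$ gives
$$(1-\ell)\sum_{i\in B}t_i^2y_i^2\le\ell n\sigma^2+m\tau^2 .$$
By Cauchy–Schwarz, the second term has absolute value at most $\sqrt{\beta X}$, where
$$X=\frac{\ell\sigma^2+(m/n)\tau^2}{p(1-\ell)} .$$
One more application of Cauchy–Schwarz to (11) gives
$$(v^T\Delta)^2\le\frac{2\beta-(1-\bar t)^2}{\bar t^{\,2}}\,(\sigma^2+X).$$

The first factor equals $-1+2/\bar t-(1-2\beta)/\bar t^{\,2}$. As a quadratic in $1/\bar t$, it is at most $2\beta/(1-2\beta)$. For the second factor, $p\ge1$ and (10) give
$$\sigma^2+X\le\frac1{1-\ell}\Big(\sigma^2+\frac{T}{16p(p-1-2/\ell)}\Big).$$
Since $v$ was arbitrary, the theorem follows. ∎

### A.3 Proofs of Theorem 3

**Upper bound.** First let $s\le1$, so that $\Lambda=R^2=16p^2$ and $\beta=s/4$. We have $m/n\le1/R<\ell<1/3$ and $p=\ell^{-2}$. Hence
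$$p-1-2/\ell=p(1-2\ell-\ell^2)>0,$$
and (4) holds. Since $(1-\ell)(1-2\ell-\ell^2)\ge1-3\ell$, Theorem 2 gives
$$\Delta\Delta^T\preceq K\Big(\Sigma+\frac T\Lambda I\Big),\qquad K=\frac{\Phi(s)}{1-3\ell}.$$

Let $I\preceq H\preceq\Lambda I$ and $N=H^{1/2}\Sigma H^{1/2}$. Multiply by $H^{1/2}$ on both sides and take largest eigenvalues:
$$\|\Delta\|_H^2\le K\big(\lambda_{\max}(N)+T\big).$$
The matrix $N$ has the same eigenvalues as $\Sigma^{1/2}H\Sigma^{1/2}\succeq\Sigma$. So its $j$-th largest eigenvalue is at least that of $\Sigma$, for every $j$. Summing over $j\ge2$ gives $T\le\operatorname{tr}N-\lambda_{\max}(N)$. Therefore $\|\Delta\|_H^2\le K\operatorname{tr}(H\Sigma)$.

If $s>1$, apply this with $\Lambda_0=(n/m)^2=R^2$, where $\Phi(1)=1$. Then use (2) with $\Lambda/\Lambda_0=s^2$. Fed-RC is a weighting rule, so the bound also applies to $\kappa^*_{\rm diag}$.

**Lower bound.** If $s\le1$, take $r=\lfloor R\rfloor-1$. Then $r\le h/m$ and $r+1\le d$. By (3),
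$$\frac1{L_r}\le\frac1s\Big(\frac rR+\frac Rr\Big)-1=\frac{2-s+\eta}{s},\qquad \eta=\frac{(R-r)^2}{rR}\le\frac4{R(R-2)} .$$
As $2-s\ge1$, we get $L_r\ge(1-\eta)\Phi(s)$. Theorem 1(c) loses a further factor no smaller than $1-1/(R-1)$. For $R>36$ we have $\eta+1/(R-1)\le2/R$, which proves both claims.

If $s>1$, then $d\ge\lceil n/m\rceil=\lceil h/m\rceil+1$. Theorem 1(b) and (c) give $\kappa^*\ge s^2$ and $\kappa^*_{\rm diag}\ge(1-1/R)s^2$. ∎

### A.4 Proofs of Theorem 4

Let $\kappa_1=\kappa(\mathcal A,1)$. Theorem 1(a) gives $\kappa_1\ge m/(n-2m)\ge\rho$. If $\kappa_1>1/9$, the claim follows from Theorem 1(b).

Otherwise put $r=\lceil8\kappa_1/\rho\rceil\ge8$, $k=r+1$ and $\theta=r\rho$. Then $8\kappa_1\le\theta\le9\kappa_1\le1$. In particular $km\le n$ and $k+1\le d$. Place $m$ updates at each point $e_0+e_j$, $1\le j\le k$, and the rest at the origin. Let $x$ be the output, and let $S_j$ omit the $j$-th group.

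Each $S_j$ has $e_0^T\mu=\theta$ and $\operatorname{tr}\Sigma\le2\theta$. The guarantee for $H=I$ gives
$$(e_0^Tx-\theta)^2\le2\theta\kappa_1\le\theta^2/4 ,$$
so $e_0^Tx\ge\theta/2$.

Now let $g_j=e_j+\frac1k\big(e_0-\sum_{i=1}^ke_i\big)$. This vector is orthogonal to every update in $S_j$. Moreover, $\|g_j\|^2=1-1/k+1/k^2\le1$ and $\sum_jg_j=e_0$. So some $j$ satisfies
$$g_j^Tx\ge\frac\theta{2k}\ge\frac{4\rho}9 .$$

Take $S=S_j$ and $H=I+(\Lambda-1)g_jg_j^T/\|g_j\|^2$. Then $\|x-\mu\|_H^2\ge16\Lambda\rho^2/81$, while $\operatorname{tr}(H\Sigma)=\operatorname{tr}\Sigma\le18\kappa_1$. The ratio is at least $\Lambda\rho^2/(92\kappa_1)$, and $\rho\ge m/n$. ∎

### A.5 Proofs of Theorem 5

**Part (a).** Fix $S$ and $H$, and let $V=\operatorname{tr}(H\Sigma)\ge\operatorname{tr}\Sigma$. We first recall the bound on the Krum center from [2]. Let $C$ index the $h$ updates nearest to $c$. Then
$$\sum_{i\in C}\|u_i-c\|^2\le\frac1h\sum_{i,j\in S}\|u_i-u_j\|^2\le2hV .$$
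We have $|C\cap S|\ge n-2m$. Minkowski's inequality on $C\cap S$ therefore gives
$$\|c-\mu\|^2\le\frac{(1+\sqrt2)^2hV}{n-2m}\le\frac{6hV}{n-2m}.$$

Let $D$ be the discarded set and $\Delta$ the output minus $\mu$. Then
$$(n-b)\Delta=\sum_{i\in B\setminus D}(u_i-\mu)-\sum_{i\in S\cap D}(u_i-\mu).$$
By Cauchy–Schwarz, the second sum has $H$-norm at most $\sqrt{bhV}$.

Suppose the first sum has $j\ge1$ terms. Then $|S\cap D|=b-m+j\ge jb/m$. So some $a\in S\cap D$ has $\|u_a-\mu\|^2\le hVm/(jb)$. Every kept update is at least as close to $c$ as $u_a$ is, and hence satisfies
$$\|u_i-\mu\|\le\|u_a-\mu\|+2\|c-\mu\| .$$
Using $j\le m$ and $H\preceq\Lambda I$, we obtain in all cases
$$(n-b)\|\Delta\|_H\le\sqrt{hV}\left(\sqrt b+m\sqrt{\frac\Lambda b}+m\sqrt{\frac{24\Lambda}{n-2m}}\right).$$
Square both sides. The bounds $(x+y+z)^2\le3(x^2+y^2+z^2)$ and $h/(n-b)^2\le4/n$ give (a).

**Part (b).** For $n\ge3m$ we have $W\le3s^2\le\frac32\Lambda m^2/(nb)$, so (a) gives the upper bound. In particular $\kappa(\mathcal D_b,1)=O(b/n)$. Theorem 4 then gives $\kappa(\mathcal D_b,\Lambda)=\Omega(\Lambda m^2/(nb))$.

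For the other term, place $b$ updates at $e_1$ and the rest at $0$. Their Krum scores are $h-b$ and $b-m$, respectively. Since $2b<n$, the center and the output are both $0$. Take $H=I$ and a clean set containing all $b$ nonzero updates. The ratio in (1) is then $b/(h-b)\ge b/n$.

**Part (c).** Write $\kappa_\Lambda=\kappa(\mathcal A,\Lambda)$. We may assume $\kappa_1<\infty$. Set
$$b=\min\{\lceil n\kappa_1\rceil,\ \lfloor(n-1)/2\rfloor\}.$$
Since $n\kappa_1\ge m$, we have $b\ge m$ and $b/n\le2\kappa_1\le2\kappa_\Lambda$. Since $\lfloor(n-1)/2\rfloor\ge n/4$, Theorems 4 and 1(b) give
$$\frac{\Lambda m^2}{nb}\le\max\Big\{\frac{s^2}{\kappa_1},\,4s^2\Big\}\le92\kappa_\Lambda,\qquad W\le6\kappa_\Lambda .$$
By (a), $\kappa(\mathcal D_b,\Lambda)\le12(2+92+144)\kappa_\Lambda\le3000\kappa_\Lambda$. ∎

### A.6 Proofs of Theorem 6

**Upper bounds.** Take $b=\min\{\lceil m\sqrt\Lambda\rceil,\lfloor(n-1)/2\rfloor\}$ in Theorem 5(a). Then $b/n\le2s$ and $\Lambda m^2/(nb)\le s+4s^2$. As $s^2\le W$, this gives $\kappa^*\le336(s+W)$.

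Now let $n>(d+1)m$. As in [6], we use Helly's theorem [9]: a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does. For $|S|=h$, define the convex set
$$E_S=\{x:(v^T(x-\mu_S))^2\le\kappa_\infty\,v^T\Sigma_Sv\ \text{ for all }v\}.$$

Any $d+1$ or fewer sets $S$ have an intersection $Q$ with $|Q|\ge h-dm>0$. Let $\mu_Q$ be the mean of the updates in $Q$, and let $\pi=|Q|/h$. For each of these sets $S$, the number $\pi\,v^T(\mu_Q-\mu_S)$ is the covariance of $\mathbb I(i\in Q)$ and $v^Tu_i$ for a uniform $i\in S$. Hence
$$(v^T(\mu_Q-\mu_S))^2\le\frac{1-\pi}\pi\,v^T\Sigma_Sv\le\kappa_\infty\,v^T\Sigma_Sv .$$
So $\mu_Q$ lies in each of the corresponding sets $E_S$. By Helly's theorem, some $x$ lies in all $E_S$. It satisfies $(x-\mu_S)(x-\mu_S)^T\preceq\kappa_\infty\Sigma_S$, which implies (1) for every $H$. Thus $\kappa^*\le\kappa_\infty$.

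**Lower bound.** If $\sqrt\Lambda\le\min\{d,h/m\}$, take $r=\lfloor\sqrt\Lambda\rfloor\ge\sqrt\Lambda/2$ in Theorem 1(a). This gives
$$\frac1{\kappa^*}\le\frac nm\Big(\frac r\Lambda+\frac1r\Big)\le\frac3s .\tag{12}$$

*Case $d\ge h/m$.* Here $\kappa_\infty=\infty$. Theorem 1(b) gives $W\le6\kappa^*$, so $\kappa^*\to\infty$ with $\Lambda$. If $\sqrt\Lambda\le h/m$, then $s\le3\kappa^*$ by (12). Otherwise $s>1/2$, and $s\le2s^2\le2\kappa^*$. In both cases $s+W\le9\kappa^*$.

*Case $d<h/m$.* Taking $r=d$ in Theorem 1(a) gives
$$\frac1{\kappa^*}\le\frac1{\kappa_\infty}+\frac{(d^2-1)h}{d\Lambda m}.\tag{13}$$
Together with the upper bound, this proves the limit. It also settles $d=1$.

For $d\ge2$ we have $n>3m$, so $W\le3s^2$. If $\sqrt\Lambda\le d$, then $s<1$, and (12) gives $s+W\le4s\le12\kappa^*$. If $\sqrt\Lambda>d$, the last term of (13) is at most
$$\frac{dn}{\Lambda m}\le\min\Big\{\frac1s,\frac1{s^2}\Big\}\le\frac4{s+W}.$$
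Hence $\kappa^*\ge\frac15\min\{s+W,\kappa_\infty\}$. ∎
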